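# Slice Aggregation for Quasi-Polynomial Query Learning of Nondeterministic Automata and Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Grammatical inference seeks to predict membership in a language from black-box access to it. Under cryptographic assumptions, this is hard for nondeterministic automata and context-free grammars if the input distribution is arbitrary or if membership queries are forbidden. With queries and uniform inputs, neither a hardness result nor a subexponential algorithm appears to have been known. We give quasi-polynomial algorithms for this case. On words of length $n$, under any product distribution and with nonadaptive queries, $k$-state nondeterministic automata and regular expressions of length $k$ are learnable to error $\varepsilon$ in time $n^{O(\log k)}\,\mathrm{poly}(1/\varepsilon)$. Arbitrary context-free grammars of size $k$ are learnable in time $(kn)^{O(\log^2 n)}\varepsilon^{-O(\log n)}$, without parse information. Both results extend to inputs from a given hidden Markov model. The main tool recovers a value of the target from inexact predictors of its restrictions, with an error that is linear in theirs. Whether polynomial time is possible remains open.

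## 1 Introduction

Regular expressions, nondeterministic finite automata (NFAs) and context-free grammars are standard descriptions of sets of strings, and inferring them is one of the oldest problems in learning theory. Nondeterminism makes these descriptions short, but it also hides their states. A prefix read by a $k$-state NFA is summarized by one of $2^k$ sets of states, and a membership answer reveals neither a run nor a parse. This paper asks whether such languages can be learned in time **subexponential in the word length and in the size of the nondeterministic description**.

Earlier work falls into two groups: algorithms that exploit additional structure, and cryptographic hardness results.

Among the algorithms, Angluin's learns deterministic automata in polynomial time [1], and hence NFAs in time $2^{O(k)}$. Learning multiplicity automata covers unambiguous NFAs [2]. Residual automata can be learned in time polynomial in the size of the equivalent deterministic automaton [3]. For grammars, efficient algorithms require the shapes of parse trees [4] or a restriction such as substitutability [5]. Under the uniform distribution, queries give polynomial-time algorithms for DNF formulas [6], which have small NFAs, and for functions of a constant number of halfspaces [7].

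On the hardness side, Angluin and Kharitonov showed that NFAs and context-free grammars cannot be learned in polynomial time under arbitrary distributions, even with queries [8]. Without queries, deterministic automata are already hard under the uniform distribution [9]. Boolean formulas remain hard with both queries and uniform inputs [10]. Attias et al. [11] proved that regular expressions are hard under uniform inputs without queries, and under arbitrary inputs with queries. With both queries and uniform inputs, their hardness result requires adding complement or intersection. All of these results rest on complexity assumptions.

However, these works do not decide the case of plain regular expressions, NFAs or grammars with queries and uniform inputs. To our knowledge, the best general bounds were exponential. Converting lower bounds into learners does not close the gap. The conversion of Carmosino et al. [12] needs a class that contains $\mathrm{AC}^0[p]$, and Karchmer's conversion from communication complexity [13] succeeds only on average over targets. A recent preprint [14] predicts from labels stored on nonadaptive grids, as we do, for DNF formulas and bounded-depth circuits.

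In this work, we learn all three classes in quasi-polynomial time for every target. We first show that, when a word is cut into four blocks, membership is a low-weight vote of simple tests. Each test is a product of two factors, and each factor ignores a block. We then use this structure to predict a label from the labels of words in which at least one block has been replaced by a stored sample. The procedure aggregates the sampled slices into a short list of features, one block at a time, and tolerates errors in the labels it reads. Those labels can therefore be supplied by recursively learned hypotheses.

Several ingredients are classical. Functions that ignore a block come from multiparty communication complexity [15]. Cutting a parse tree at a well-placed node is standard in upper and lower bounds for grammars [16], [17]. Our fitting step is related to maximum-margin matrix factorization [18], and transferring features to a fresh slice is a form of Baxter's bias learning [19]. The binary recursion for automata mirrors the tree construction of pseudorandom functions from synthesizers [20]. Our contributions are the error-tolerant completion theorem and the learners built on it.

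Section 2 defines the learning model and split functions. Section 3 proves that automata and grammars are split and establishes the completion theorem. Section 4 presents and analyzes the learners. Section 5 discusses limitations. We write $[n]=\{1,\dots,n\}$, $z_I$ for the restriction of a word $z$ to the positions in $I$, and $\operatorname{conv}$ for the convex hull. We set $\operatorname{sign}(0)=1$ and assume $n,k\ge2$. The number of blocks $r$ is a constant, and constants in $O(\cdot)$ may depend on it.

## 2 Technical Preliminaries

### 2.1 Languages and Query Learning

Let $\Sigma$ be a finite alphabet. A language defines a target $f:\Sigma^n\to\{\pm1\}$, where $f(z)=1$ means that $z$ belongs to the language. The learner may query $f$ at any word. It may also sample from an unknown product distribution $D=D_1\times\cdots\times D_n$. It knows upper bounds on the size parameters of the target.

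The learner outputs a program $h$ that has no access to $f$. Its error is
$$d(h,f)=\Pr_{z\sim D}[h(z)\ne f(z)].$$
We use $d$ in the same way on other probability spaces. Our time bounds cover both training and one evaluation of $h$. Queries are *nonadaptive* if they are all chosen before any answer is seen.

We prove guarantees of the form $\mathbb E\,d(h,f)\le\varepsilon$, for $\varepsilon\in(0,1/2]$. To obtain confidence $1-\delta$, take the majority of $O(\log(1/\delta))$ independent runs with expected error $\varepsilon/24$. By the Markov and Hoeffding inequalities, with probability $1-\delta$ at least three quarters of the runs have error at most $\varepsilon/3$. The majority errs only where at least a third of these runs err, so its error is at most $\varepsilon$.

Our NFAs have no empty moves, and their transitions may depend on the position in the word. Our grammars are in Chomsky normal form. By standard conversions [21], a regular expression of length $k$ has such an NFA with $O(k)$ states, and a grammar of size $k$ has a normal form with $O(k)$ nonterminals.

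**Definition 1 (Overlap).** An NFA has *overlap at most* $w\ge1$ if, for every $z\in\Sigma^n$ and every $t\in\{0,\dots,n\}$, the accepting runs on $z$ occupy at most $w$ different states after $t$ letters.

We can always take $w=k$. An automaton of overlap $2$ may already have exponentially many accepting runs on a word.

### 2.2 Split Functions

Let $X=X_1\times\cdots\times X_r$ be a finite product set. A function on $X$ is a *cylinder* if it ignores at least one coordinate. When $r=1$, the cylinders are the constants.

**Definition 2 (Split Function).** A *split test* is a product $ab$ of two $\{\pm1\}$-valued cylinders. Let $\mathcal T(X)$ be the set of split tests. For integers $K\ge M\ge1$, a function $F:X\to\{\pm1\}$ is *$(K,M)$-split* if some $H\in K\cdot\operatorname{conv}\mathcal T(X)$ satisfies
$$1\le F(x)H(x)\le M\qquad\text{for all }x\in X.$$

The set $\mathcal T(X)$ contains the constants $\pm1$ and is closed under negation, so the property persists when $K$ or $M$ increases.

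A *pullback* of a function on $X$ is its composition with coordinatewise maps $X'_j\to X_j$. Pullbacks of cylinders are cylinders. Hence pullbacks of $(K,M)$-split functions are $(K,M)$-split.

To measure approximate representations, define
$$\ell(v)=\operatorname{dist}(v,[1,M])^2,\qquad L(F,H)=\frac1{|X|}\sum_{x\in X}\ell\big(F(x)H(x)\big).$$
The function $\ell$ is convex and its derivative is $2$-Lipschitz. Moreover, $\ell(v)\le(|v|+1)^2$ for all $v$, and $\ell(v)\ge1$ for $v\le0$.

The interval $[-M,-1]$ is a translate of $[1,M]$ by distance $M+1\le2M$, so $\ell(-v)\le2\ell(v)+8M^2$. Consequently, for sign functions $F,F'$ and the uniform distribution on $X$,
$$L(F,H)\le2L(F',H)+8M^2\,d(F,F').\tag{1}$$

## 3 Split Structure and Slice Aggregation

This section develops the two facts that our learners need. We first show that automata and grammars define split functions. We then show how to recover a value of a split function from inexact values on other slices.

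### 3.1 Split Structure of Automata and Grammars

For an automaton, any interval can be separated from the rest of the word. For a grammar, the interval depends on the parse tree, and four blocks give enough room for it.

**Theorem 1.**

1. Let $f$ be defined by a $k$-state NFA of overlap at most $w\le k$. For every interval $I$, the function $f$ is $(2k^2+1,\,2w^2)$-split on $\Sigma^{[n]\setminus I}\times\Sigma^I$.
2. Let $f$ be defined by a grammar with $k$ nonterminals, and put $K=2kn^2+1$. For every partition of $[n]$ into four nonempty intervals $B_1,\dots,B_4$, the function $f$ is $(K,K)$-split on $\Sigma^{B_1}\times\cdots\times\Sigma^{B_4}$. If the grammar is unambiguous, $f$ is $(K,8)$-split.

*Proof.* Suppose that $a_i,b_i$, for $i\le R$, are $\{0,1\}$-valued cylinders, and that $Z=\sum_i a_ib_i$ is positive exactly where $f=1$. A $\{0,1\}$-valued cylinder is the average of two sign cylinders, so each $a_ib_i$ lies in $\operatorname{conv}\mathcal T$. Therefore
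$$H=2Z-1\in(2R+1)\operatorname{conv}\mathcal T,\qquad 1\le fH\le\max\{1,2Z\}.\tag{2}$$
It remains to construct $Z$ in each case.

For an NFA, take one term for each pair of states $(p,q)$. Its first factor states that the letters before $I$ can lead from an initial state to $p$, and that the letters after $I$ can lead from $q$ to an accepting state. Its second factor states that $z_I$ can lead from $p$ to $q$. Both hold exactly when some accepting run enters $I$ in $p$ and leaves it in $q$. Thus $R=k^2$ and $Z\le w^2$.

For a grammar, call a node of a parse tree *critical* if its span contains a whole block and no nonterminal child's span does. Descending from the root shows that every parse tree has a critical node.

We claim that the span of a critical node is disjoint from some block. This is clear if the span is one letter. Otherwise, let $B_i$ be a block contained in the span. Neither child contains $B_i$, so both children meet it. Each child's span is an interval containing no whole block, and therefore meets at most two blocks. The two children together meet at most three blocks, which proves the claim.

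Take one term for each nonterminal $A$ and each interval $I$ that contains one block and is disjoint from another. Its first factor states that $A$ derives $z_I$ by a tree whose root, placed on $I$, is critical. Its second factor states that the start symbol derives the word $z$ with $z_I$ replaced by $A$. The first factor ignores a block disjoint from $I$, and the second ignores a block contained in $I$.

If both factors hold, the two derivations combine into a parse of $z$. Conversely, a critical node of any parse supplies such a term. There are at most $kn^2$ terms, so (2) gives the general bound.

The critical nodes of one tree have disjoint spans, each containing a block. Hence $Z\le4$ for an unambiguous grammar. ∎

The factors in Theorem 1 are unknown to the learner. We will use only their existence.

### 3.2 Recovering a Value from Inexact Slices

We begin with the problem of fitting a fully given table. For a list $\Phi$ of sign functions on $X$, called *features*, define
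$$\operatorname{opt}_B(F,\Phi)=\min\Big\{L(F,G):\ G\in B\cdot\operatorname{conv}\{\phi\chi:\phi\in\Phi,\ \chi\in\mathcal T(X)\}\Big\}.$$

**Lemma 1 (Alon and Naor [22]).** There are an absolute integer constant $\kappa\ge1$ and a deterministic polynomial-time algorithm that, given a rational matrix $W$, finds sign vectors $a,b$ with
$$a^\top Wb\ge\kappa^{-1}\max_{a',b'}a'^\top Wb',$$
where the maximum is over sign vectors.

The next lemma is the Frank–Wolfe argument [23], [24]. As in [25], rescaling compensates for an approximate linear oracle.

**Lemma 2 (Fitting).** Given tables for $F:X\to\{\pm1\}$ and $\Phi$, and positive integers $B,N$, one can compute in time $\mathrm{poly}(|X|,|\Phi|,B,M,N)$ a function
$$H=\sum_{t=1}^N\beta_t\,\phi_ta_tb_t,\qquad \beta_t=\frac{2\kappa Bt}{N(N+1)},\tag{3}$$
such that
$$L(F,H)\le\operatorname{opt}_B(F,\Phi)+16\kappa^2B^2/N.$$
Here $\phi_t\in\Phi$, and each of $a_t,b_t$ is a sign cylinder supplied with one designated coordinate that it ignores.

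*Proof.* Inner products and norms are averages over $X$. For any rational table $W$, we first maximize $\langle W,\phi ab\rangle$ within a factor $\kappa$. Enumerate $\phi$ and the coordinates $i,j$ ignored by $a,b$.

If $i=j$, the optimum is obtained from the signs of the sums of $W\phi$ along coordinate $i$. If $i\ne j$, fix all other coordinates. What remains is the matrix problem of Lemma 1. The choices for different fixings are independent, so we apply Lemma 1 to each of them.

Start from $H_0=0$. At step $t$, apply this oracle to $W=-F\ell'(FH_{t-1})$, and set
$$S_t=\kappa B\,\phi_ta_tb_t,\qquad H_t=(1-\gamma_t)H_{t-1}+\gamma_tS_t,\qquad\gamma_t=\frac2{t+1}.$$
Then $H_N$ has the form (3), and all numbers have polynomial bit length.

Let $G$ attain $\operatorname{opt}_B(F,\Phi)$, and put $e_t=L(F,H_t)-L(F,G)$. The oracle guarantee and convexity give
$$\langle W,S_t-H_{t-1}\rangle\ge\langle W,G-H_{t-1}\rangle\ge e_{t-1}.$$
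Since $\ell'$ is $2$-Lipschitz and $\|S_t-H_{t-1}\|\le2\kappa B$, we obtain
$$e_t\le(1-\gamma_t)e_{t-1}+4\kappa^2B^2\gamma_t^2.$$
Hence $t(t+1)e_t\le(t-1)t\,e_{t-1}+16\kappa^2B^2$. Summing over $t$ proves the bound. ∎

Now let $F$ be a $(K,M)$-split function on a grid $[m_1]\times\cdots\times[m_r]$. We wish to predict $F(u)$ from $r$ inexact copies $F_1,\dots,F_r$. The copy $F_j$ may be read only at points whose $j$-th coordinate differs from $u_j$.

For an accuracy $\rho\in(0,1/2]$, put
$$\Lambda=4\kappa^{2r}K^2,\qquad N=\lceil4\Lambda/\rho\rceil.$$
For $j=r,r-1,\dots,1$, define
$$Y_{j+1}=[m_{j+1}]\times\cdots\times[m_r],\qquad p_j=\left\lceil\frac{\Lambda^2N(N+|Y_{j+1}|)}{\rho^2}\right\rceil,\qquad m_j=\left\lceil\frac{p_j}\rho\right\rceil.\tag{4}$$
Here $Y_{r+1}$ is a single point, and $Y_1$ denotes the whole grid. Since $r$ is constant, all these sizes are $(2K/\rho)^{O(1)}$.

**Algorithm 1: Aggregated Slice Completion (ASC).** The input is a position $u\in Y_1$.

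1. Let $\Phi_1$ consist of the constant $1$ on $Y_1$. Perform steps 2–5 for $j=1,\dots,r$.
2. Draw $s_1,\dots,s_{p_j}$ independently and uniformly from $[m_j]$. If some $s_i=u_j$, stop and output $1$.
3. Pull back $F_j(u_{<j},\cdot)$ and $\Phi_j$ to $[p_j]\times Y_{j+1}$ along $(i,x)\mapsto(s_i,x)$. Apply Lemma 2 with $B=\kappa^{j-1}K$ to obtain $(\beta_t,\phi_t,a_t,b_t)_{t\le N}$. Regard each $\phi_t$ as the corresponding member of $\Phi_j$.
4. Let $\psi_t$ be the product of those of $a_t,b_t$ whose designated coordinate is the first one. An empty product is $1$. Thus $\psi_t$ is a function on $Y_{j+1}$.
5. Let $\Phi_{j+1}$ be the list $\big(\phi_t(u_j,\cdot)\,\psi_t\big)_{t\le N}$.
6. Using the quantities from stage $r$, output $\operatorname{sign}\sum_t\beta_t\phi_t(u_r)\psi_t$.

Each stage keeps only the factors shared by all sampled slices. The other factors are discarded and fitted afresh on the slice containing $u$, using the next copy of $F$.

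**Theorem 2 (Completion Theorem).** Let $c=6\cdot4^r$. If $F$ is $(K,M)$-split and $F_1,\dots,F_r$ are arbitrary sign functions on $Y_1$, then for uniform $u$,
$$\Pr[\mathrm{ASC}(u)\ne F(u)]\le c\Big(M^2\sum_{j=1}^r d(F_j,F)+\rho\Big).\tag{5}$$
The algorithm runs in time $(2K/\rho)^{O(1)}$. It reads $F_j$ only at points $x$ with $x_{<j}=u_{<j}$ and $x_j\ne u_j$.

*Proof.* The time and access claims follow from the description. Step 2 stops the algorithm with probability at most $\sum_jp_j/m_j\le r\rho$. We analyze the version that never stops early and add this probability at the end.

In that version, $\Phi_j$ is determined by $u_{<j}$ and the draws of the earlier stages. For $j\le r$, define
$$V_j=\operatorname{opt}_{\kappa^{j-1}K}\big(F(u_{<j},\cdot),\Phi_j\big).$$
Since $F$ is split, $V_1=0$.

Fix a stage $j$, and condition on $u_{<j}$ and the earlier draws. A *pattern* is a sequence $\pi=(\phi_t,\psi_t)_{t\le N}$ with $\phi_t\in\Phi_j$ and $\psi_t:Y_{j+1}\to\{\pm1\}$. Its loss on slice $s\in[m_j]$ is
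$$\lambda(\pi,s)=\min_{\chi_1,\dots,\chi_N}L\Big(F(u_{<j},s,\cdot),\ \sum_t\beta_t\,\phi_t(s,\cdot)\,\psi_t\,\chi_t\Big).$$
For $j<r$, the $\chi_t$ range over $\mathcal T(Y_{j+1})$. For $j=r$, they are all fixed to $1$. The weights $\beta_t$ do not depend on the data and sum to $\kappa^jK$. In particular, $0\le\lambda\le\Lambda$.

Let $\pi_j$ be the pattern found at stage $j$. For $j<r$, step 5 gives $V_{j+1}\le\lambda(\pi_j,u_j)$. Define also $V_{r+1}=\lambda(\pi_r,u_r)$. An incorrect output implies $V_{r+1}\ge1$.

We first pass from the sampled slices to slice $u_j$. There are at most $(N2^{|Y_{j+1}|})^N$ patterns. Hoeffding's lemma and the maximal inequality for a finite family give
$$\mathbb E\max_\pi\Big[\frac1{m_j}\sum_{s}\lambda(\pi,s)-\frac1{p_j}\sum_i\lambda(\pi,s_i)\Big]\le\Lambda\sqrt{\frac{N(N+|Y_{j+1}|)}{2p_j}}\le\rho.$$
The index $u_j$ is uniform and independent of $\pi_j$. Therefore
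$$\mathbb E\,V_{j+1}\le\rho+\mathbb E\,\frac1{p_j}\sum_i\lambda(\pi_j,s_i).\tag{6}$$

Next, we bound the empirical term. Let $H$ be the function fitted in step 3. Let $G$ attain $V_j$, chosen before the draws of stage $j$. Write $\hat F,\hat F_j,\hat G$ for the pullbacks of $F(u_{<j},\cdot)$, $F_j(u_{<j},\cdot)$ and $G$ to the sampled slices, and put $\hat d=d(\hat F,\hat F_j)$.

Every factor $a_t$ or $b_t$ that is not included in $\psi_t$ ignores a coordinate of $Y_{j+1}$. On each sampled slice, the product of these remaining factors is therefore an admissible $\chi_t$. When $j=r$, no factors remain. Thus the empirical term in (6) is at most $L(\hat F,H)$.

The function $\hat G$ is a feasible comparator in Lemma 2, and the additive error in that lemma is at most $4\Lambda/N\le\rho$. Applying (1), Lemma 2 and (1) again yields
$$
\begin{aligned}
L(\hat F,H)&\le2L(\hat F_j,H)+8M^2\hat d\\
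&\le2L(\hat F_j,\hat G)+2\rho+8M^2\hat d\\
&\le4L(\hat F,\hat G)+24M^2\hat d+2\rho.
\end{aligned}
$$

The conditional mean of $L(\hat F,\hat G)$ is $V_j$. After averaging also over $u_{<j}$, the mean of $\hat d$ is $d(F_j,F)$. Substituting into (6), we obtain
$$\mathbb E\,V_{j+1}\le4\,\mathbb E\,V_j+24M^2d(F_j,F)+3\rho.$$
It follows that
$$\mathbb E\,V_{r+1}\le6\cdot4^rM^2\sum_jd(F_j,F)+4^r\rho.$$
Markov's inequality and the stopping probability $r\rho$ give (5). ∎

To use ASC on a large product space $X_1\times\cdots\times X_r$ with distribution $\mu_1\times\cdots\times\mu_r$, draw $m_j-1$ independent *anchors* from each $\mu_j$. A *seed* consists of these anchors, a uniform position $u$, and the random choices of ASC.

Given a point $z$, insert $z_j$ at position $u_j$ of the $j$-th anchor list, for every $j$. Pull back $F_1,\dots,F_r$ along the resulting lists and run ASC. For a fixed seed, this defines a function of $z$, denoted by $\mathrm{ASC}[F_1,\dots,F_r]$.

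**Corollary 1.** Let $F$ be $(K,M)$-split on this product space, and let $F_1,\dots,F_r$ be fixed sign functions. Over the choice of the seed,
$$\mathbb E\,d\big(\mathrm{ASC}[F_1,\dots,F_r],F\big)\le c\Big(M^2\sum_jd(F_j,F)+\rho\Big).\tag{7}$$
An evaluation at $z$ reads $F_j$ only at points $x$ such that:

- $x_i=z_i$ for $i<j$;
- $x_j$ is an anchor;
- $x_i$ is either $z_i$ or an anchor for $i>j$.

*Proof.* Draw $z$ from the product distribution. For each value of $u$, the completed lists consist of independent samples from the respective $\mu_j$. Hence the lists are independent of $u$. Condition on them and apply Theorem 2 to the pullbacks. Every grid point has the product distribution, so the expected distance between the pullbacks of $F_j$ and $F$ is $d(F_j,F)$. ∎

**The linear dependence on the input errors in (7) is what permits recursion.** A bound involving $\sqrt{d(F_j,F)}$ would force us to square the accuracy at every level. After logarithmically many levels, the required accuracy would be $2^{-n^{\Omega(1)}}$. Predictors based on the box norm, such as the one in [13], lose a fixed power of the correlation. Because a split test has only two factors, Lemma 1 applies and loses only a constant factor, however small the correlation is.

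## 4 Learning Algorithms and Performance Analysis

Corollary 1 reduces learning a function to learning its restrictions at the anchors. We first apply this reduction directly to grammars. We then show that, for automata, different branches of the recursion can share their restrictions. Finally, we treat dependent inputs.

### 4.1 Learning Context-Free Grammars by Recursive Completion

Suppose that $f$ is $(K,M)$-split for every partition of $[n]$ into $r\ge2$ nonempty intervals. For a set $J\subseteq[n]$ and an assignment $y$ to the positions outside $J$, the following algorithm learns the restriction $f(y,\cdot)$ on $\Sigma^J$. Put $A=c(r+1)M^2$.

**Algorithm 2: Recursive ASC, $\mathrm{RASC}(J,y,\varepsilon)$.**

1. If $|J|<r$, query $f(y,x)$ for all $x\in\Sigma^J$ and return the table.
2. Divide $J$, in increasing order, into parts $J_1,\dots,J_r$ of size at least $\lfloor|J|/r\rfloor$. Put $\rho=\varepsilon/A$.
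3. Draw a seed with accuracy $\rho$ for $\Sigma^{J_1}\times\cdots\times\Sigma^{J_r}$. Obtain each anchor by restricting a fresh sample from $D$.
4. For each $j$ and each distinct anchor $v\in\Sigma^{J_j}$, compute $h_{j,v}=\mathrm{RASC}(J\setminus J_j,(y,v),\rho)$.
5. Return $\mathrm{ASC}[F_1,\dots,F_r]$, where $F_j(x)=h_{j,x_{J_j}}(x_{J\setminus J_j})$.

By Corollary 1, the returned program calls only hypotheses computed in step 4.

**Theorem 3 (Grammar Learning Theorem).** Under the preceding assumption, $\mathrm{RASC}([n],\emptyset,\varepsilon)$ uses nonadaptive queries, has expected error at most $\varepsilon$, and runs in time
$$|\Sigma|^{r}\,(2K/\varepsilon)^{O(\log n)}\,(2M)^{O(\log^2n)}.\tag{8}$$
In particular, under every product distribution, context-free grammars with $k$ nonterminals are learnable in time
$$|\Sigma|^4\,(kn)^{O(\log^2n)}\,\varepsilon^{-O(\log n)}.$$
Unambiguous grammars are learnable in time $|\Sigma|^4(kn/\varepsilon)^{O(\log n)}$.

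*Proof.* We prove by induction on $|J|$ that the expected error is at most the requested accuracy, for every $y$. Step 1 is exact.

For the inductive step, extend $J_1,\dots,J_r$ to intervals that partition $[n]$. Filling in the other positions with $y$ is a coordinatewise map. Hence $f(y,\cdot)$ is $(K,M)$-split on $\prod_j\Sigma^{J_j}$.

For the analysis, imagine computing $h_{j,v}$ with independent randomness for every $v\in\Sigma^{J_j}$, before the seed is drawn. This does not change the distribution of the returned hypothesis. It makes each $F_j$ defined everywhere and independent of the seed. By induction and the product form of $D$, we have $\mathbb E\,d(F_j,f(y,\cdot))\le\rho$. Corollary 1 bounds the expected error by $c(rM^2+1)\rho\le\varepsilon$.

For the running time, note that $\lfloor|J|/r\rfloor\ge|J|/(2r)$ whenever $|J|\ge r$. The depth of the recursion is therefore at most $\Delta=\lceil2r\ln n\rceil$. Every accuracy parameter is at least $\varepsilon A^{-\Delta}$.

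Consequently, some $Q=(2KA^{\Delta}/\varepsilon)^{O(1)}$ bounds the number of recursive calls and the local work at an internal node, both in training and in evaluation. A leaf makes at most $|\Sigma|^{r-1}$ queries. The total cost is at most $Q^{\Delta+1}|\Sigma|^r\,\mathrm{poly}(n)$, which gives (8).

Each query consists of anchors and fewer than $r$ enumerated letters, so no query depends on an answer. The statements about grammars follow from Theorem 1 with $r=4$. ∎

The general bound in Theorem 3 places no restriction on ambiguity or on the shapes of parse trees. It also applies to nondeterministic pushdown automata, which have equivalent grammars of polynomial size [21].

### 4.2 Learning Nondeterministic Automata with Shared Contexts

In RASC, the number of restrictions multiplies at every level. For automata, a second use of ASC prevents this. Call an assignment to the positions outside an interval a *context*. By Theorem 1, the behavior of the interval in a new context can be recovered from its behavior in a fixed sample of contexts.

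Take $r=2$, $K=2k^2+1$ and $M=2w^2$. Arrange the positions in a binary tree of intervals of height $\Delta=\lceil\log_2n\rceil$, and put
$$\rho=\varepsilon\,(2cM^2)^{-2\Delta}.\tag{9}$$

**Algorithm 3: Shared-Context ASC (SCASC).** Define functions $g_I,h_I$ on $\Sigma^n$ from the leaves upward. All seeds are independent and have accuracy $\rho$.

1. At a leaf $I$, put $g_I=f$.
2. At every node $I$ other than the root, put $h_I=\mathrm{ASC}[g_I,f]$ on $\Sigma^{[n]\setminus I}\times\Sigma^I$.
3. At a node $I$ with children $I_1,I_2$, draw one seed for $\Sigma^{I_1}\times\Sigma^{I_2}$. For every context $y$ of $I$, use this seed to define
$$g_I(y,\cdot)=\mathrm{ASC}\big[h_{I_2}(y,\cdot),\,h_{I_1}(y,\cdot)\big].$$
4. Query and store all values of $f$ that an evaluation of $g_{[n]}$ can read, as listed in the proof below. Return $g_{[n]}$.

**Theorem 4 (Automaton Learning Theorem).** Under every product distribution, SCASC learns $k$-state NFAs of overlap at most $w\le k$ with expected error at most $\varepsilon$. It uses nonadaptive queries and runs in time
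$$n^{O(\log(2w))}\,\mathrm{poly}(k,|\Sigma|,1/\varepsilon).$$
In particular, all $k$-state NFAs and all regular expressions of length $k$ are learnable in time $n^{O(\log k)}\,\mathrm{poly}(|\Sigma|,1/\varepsilon)$.

*Proof.* We first bound the error. Theorem 1 provides the split property in step 2. For step 3, apply Theorem 1 to the interval from the first position of $I_2$ to $n$, and then fix $y$.

Each seed is independent of the functions to which it is applied. Write $e(g)=\mathbb E\,d(g,f)$. Corollary 1, averaged over $y$ in step 3, gives
$$e(h_I)\le cM^2e(g_I)+c\rho,\qquad e(g_I)\le cM^2\big(e(h_{I_1})+e(h_{I_2})\big)+c\rho.$$
Each of these two steps multiplies the largest value of $e+\rho$ by at most $2cM^2$. The functions $g_I$ at the leaves have error zero. Hence $e(g_{[n]})\le(2cM^2)^{2\Delta}\rho=\varepsilon$.

Next, we list the queries. Let $m=(2K/\rho)^{O(1)}$ bound the length of every anchor list. Let $C_I$ be the set of context anchors in the seed of $h_I$. At the root, let $C_{[n]}$ contain only the empty context. Consider a node $I$ with parent $P$ and sibling $I'$. By induction from the root, the access property in Corollary 1 gives three facts.

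- The function $g_I$ is evaluated only in contexts from $C_I$.
- The function $h_I$ is evaluated only in contexts formed from an element of $C_P$ and an anchor for $I'$ in the seed of $g_P$. There are at most $m^2$ such contexts.
- The function $h_I$ reads its second argument $f$ only in those same contexts, with an anchor on $I$. This accounts for at most $m^3$ words.

In addition, at a leaf $I$ the function $g_I$ reads $f$ on $C_I\times\Sigma$. These $O(nm^3+nm|\Sigma|)$ words depend only on the seeds, so they can all be queried in advance.

Finally, consider an evaluation at $z$. Whenever $g_I$ or $h_I$ is called, the part of its argument on $I$ is the restriction of either $z$ or a single anchor drawn at $I$ or an ancestor. There are $O(m\Delta)$ such parts and at most $m^2$ contexts. If computed values are cached, the evaluation therefore performs $O(nm^3\Delta)$ runs of ASC.

By (9), $1/\rho=n^{O(\log(2w))}/\varepsilon$, which proves the time bound. The last statement follows by taking $w=k$. ∎

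For comparison, overlap $w$ makes $f$, at each cut of the word, a polynomial of degree at most $w$ in the entries of a matrix of rank at most $k$. That matrix counts the states occupied by accepting runs. Thus $f$ has rank at most $(k+1)^w$ at each cut, and [2] learns it in time $k^{O(w)}\,\mathrm{poly}(n)$. Under product distributions, Theorem 4 makes the exponent logarithmic in $w$.

### 4.3 Performance Guarantees under Hidden Markov Inputs

The inputs need not have independent letters if their source is known. Consider a hidden Markov model with $S$ states and a fixed initial state. At each position, it draws a letter and a next state from a given rational table that depends on the current state and the position.

**Corollary 2.** Theorem 4 and the grammar bounds of Theorem 3 hold under this input distribution, with $k$ replaced by $kS^2$ and $|\Sigma|$ by $S^2|\Sigma|$. The hypothesis is randomized, and its error includes that randomness. The expected running time gains a factor polynomial in the description length of the model.

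*Proof.* Generate each step by inverse-distribution sampling from an independent uniform point of $[0,1)$. At each position, the breakpoints for all states divide $[0,1)$ into at most $S^2|\Sigma|$ cells. The sequence $\omega$ of cells has a product distribution. It determines the hidden path and the emitted word $\tau(\omega)$. We learn $f\circ\tau$, answering each query with one query to $f$.

If $f$ has an NFA, then $f\circ\tau$ has an NFA with $kS$ states that also tracks the hidden state. The overlap is unchanged, because $\omega$ determines that state.

For a grammar, refine each term $(A,I)$ in the proof of Theorem 1 by the hidden states $s,s'$ at the two ends of $I$. The inside factor simulates $\omega_I$ from $s$, checks that it ends in $s'$, and tests the emitted subword. The outside factor checks that the preceding cells lead to $s$, simulates the following cells from $s'$, and tests the emitted context. The number of terms grows by a factor $S^2$, and their sum is $Z(\tau(\omega))$. Hence the split bounds hold with $k$ replaced by $kS^2$.

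To predict at $z$, sample $\omega$ conditionally on $\tau(\omega)=z$ by the forward–backward algorithm, and apply the learned hypothesis to $\omega$. When $z$ comes from the model, $\omega$ has its original product distribution. The error is therefore unchanged. ∎

For example, Corollary 2 covers the uniform distribution on the length-$n$ words accepted by a given deterministic automaton. Table 1 compares the running times for a fixed alphabet and a fixed accuracy.

**Table 1. Learning with membership queries under the uniform distribution.** Factors polynomial in $n$ and $k$ are omitted.

| Target | Best earlier bound known to us | This paper |
|---|---|---|
| NFA or regular expression of size $k$ | $2^{O(\min\{k,n\})}$ | $n^{O(\log k)}$ |
| NFA of overlap $w$ | $k^{O(w)}$ | $n^{O(\log(2w))}$ |
| Unambiguous context-free grammar | exponential | $(kn)^{O(\log n)}$ |
| Context-free grammar | exponential | $(kn)^{O(\log^2n)}$ |

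## 5 Conclusion

We have shown that nondeterministic automata, regular expressions and context-free grammars are learnable in quasi-polynomial time with nonadaptive membership queries. The guarantees hold under every product distribution and under any given hidden Markov model. They rest on a completion procedure whose error is linear in the errors of the labels it reads, so that it can be composed logarithmically many times.

The results have several limitations. They settle subexponential learnability and exclude any hardness beyond quasi-polynomial time, but they do not decide polynomial-time learnability. For NFAs, replacing the factor $M^2$ in (7) by an absolute constant would give polynomial time. The hypotheses are programs with stored tables, rather than automata or grammars, and the membership answers are assumed correct. Finally, the constants in the exponents are large, and we have not evaluated the algorithms experimentally.
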